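# A Short Convergence Proof for a Distributed Primal–Dual Algorithm under a Corrected Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi, Ran, Tang and Wu proposed a fixed-point iteration, and a randomized version of it, for minimizing a sum of smooth and non-smooth convex functions over a connected undirected network. We give a short proof that both converge, the second almost surely. The main estimate comes from one application of the descent lemma to the potential of the proximal operator. We assume that a solution exists (with a constraint qualification for extended-valued terms), that each agent's step-size is below twice its inverse Lipschitz constant, and that the edge parameters at each agent sum to less than one. The original proof uses this last condition, but the original statement only bounds each edge parameter by one, and we show that it is false in that form. We also correct the agent-wise formula for the iteration, whose printed form can diverge for unequal step-sizes.

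**Keywords:** distributed optimization; primal–dual fixed-point method; descent lemma; random block coordinates

**MSC:** 68W15; 90C25

## 1. Introduction

Consider $m$ agents on a graph $\mathcal G=(\mathcal V,\mathcal E)$ that cooperate to solve

$$\min_{x_1,\dots,x_m\in\mathbb R^n}\ \sum_{i=1}^m f_i(x_i)+g_i(x_i)\qquad\text{s.t. } x_i=x_j,\ (i,j)\in\mathcal E,\tag{1}$$

where $f_i$ is convex with a $1/\beta_i$-Lipschitz gradient and $g_i$ is convex and possibly non-smooth. Shi, Ran, Tang and Wu [1] give each agent a step-size $\gamma_i$ and each edge a parameter $\lambda_{ij}$, and build a primal–dual map $T$. Their main result, Theorem 1, asserts that the iterates of $T$ converge to a fixed point that solves (1). Their Theorem 2 treats random activation of the agents.

The map $T$ is a weighted form of the primal–dual fixed-point method (PDFP) of Chen, Huang and Zhang [2], applied to an edge formulation as in Latafat, Freris and Patrinos [3]. The proofs in [2, Lemmas 3.1–3.3] and [1, Lemmas 5–7] add up subgradient inequalities, regroup the resulting inner products into four remainders, and pass to the limit in each. Chen and Loris [4] argue similarly for a nested version. Condat et al. [5] reduce the method to forward–backward splitting when the proximal operator is affine. The shortest earlier argument we know for a general proximal operator is that of Kudria, Luo and Luo [6, Lemma 3.1 and Theorem 3.2]. It treats the case without a smooth term, adds three subgradient inequalities, and then estimates a leftover predictor–corrector cross term.

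Our proof starts from Moreau's observation [7] that a proximal operator is the gradient of a smooth convex potential. Chen and Loris [4, Lemma 3] use this potential to analyze their inner loop at a frozen outer iterate. We use it to control the whole iteration. Bounding a primal distance by a dual function value, as we do in the first step, is familiar from dual gradient methods [8].

**Contributions:**

1. We derive the Fejér estimate for $T$ from the descent lemma in three displayed formulas. The estimate is that of [2, Lemma 3.2] with one square omitted; what is new is the derivation. Only one coupling term appears, and it cancels exactly.
2. We obtain both convergence theorems from the equality case of this estimate, with no separate proof that successive iterates approach each other. The hypotheses are a connected graph, a solution (with a qualification if some $g_i$ is extended-valued), $0<\gamma_i<2\beta_i$ and $\sum_j\lambda_{ij}<1$.
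3. We show that two corrections to [1] cannot be avoided. Its stated hypothesis $0<\lambda_{ij}<1$ does not imply convergence, so we assume the condition that its proof actually invokes. Also, its printed agent-wise update is not the map $T$ and can diverge, so we give the correct update.

**Organization:** Section 2 collects notation, two classical facts and the assumptions. Section 3 describes the algorithms, and Section 4 proves convergence. Section 5 gives the two counterexamples, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal N_i$ be the set of neighbors of agent $i$, and let $|\cdot|$ be the standard norm of $\mathbb R^n$. On a Euclidean space with norm $\|\cdot\|$, write $\operatorname{prox}_g(z)=\arg\min_p\{g(p)+\frac12\|p-z\|^2\}$. This map is continuous, and $p=\operatorname{prox}_g(z)$ if and only if $z-p\in\partial g(p)$.

**Lemma 1** (descent lemma for Moreau's potential [7]). *Let $g$ be proper, lower semicontinuous and convex on a Euclidean space, and set*

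$$\psi(z)=\max_p\big\{\langle z,p\rangle-\tfrac12\|p\|^2-g(p)\big\}.$$

*The maximum is attained at $y=\operatorname{prox}_g(z)$, and for all $p$ and $h$,*

$$\langle z,p\rangle-\tfrac12\|p\|^2-g(p)\le\psi(z)-\tfrac12\|p-y\|^2,\tag{2}$$

$$\psi(z+h)\le\psi(z)+\langle y,h\rangle+\tfrac12\|h\|^2.\tag{3}$$

**Proof.** Up to a constant, the function being maximized is $-g(p)-\frac12\|p-z\|^2$. It is 1-strongly concave with maximizer $y$, which gives (2). To get (3), add $\langle h,p\rangle\le\langle h,y\rangle+\frac12\|h\|^2+\frac12\|p-y\|^2$ to (2) and maximize over $p$. □

**Lemma 2** ([9, Theorem 2.1.5]). *If $f_i:\mathbb R^n\to\mathbb R$ is convex with a $1/\beta_i$-Lipschitz gradient, then for all $v,v'$,*

$$(\nabla f_i(v)-\nabla f_i(v'))^{\mathrm T}(v-v')\ge\beta_i|\nabla f_i(v)-\nabla f_i(v')|^2 .$$

**Assumption 1.** *The graph $\mathcal G$ is undirected and connected.*

**Assumption 2.** *Each $f_i$ is as in Lemma 2, each $g_i$ is proper, lower semicontinuous and convex, $\bigcap_i\operatorname{ri}\operatorname{dom}g_i\ne\emptyset$, and (1) has a solution.*

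The conditions on $g_i$ are automatic for the real-valued convex functions assumed in [1].

## 3. Algorithm Development

Agent $i$ stores $x_i\in\mathbb R^n$ and a vector $s_{ij}\in\mathbb R^n$ for each $j\in\mathcal N_i$. Given $\gamma_i>0$ and $\lambda_{ij}=\lambda_{ji}>0$, we use throughout the inner products

$$\langle x,x'\rangle=\sum_i\frac{x_i^{\mathrm T}x_i'}{\gamma_i},\qquad \langle s,s'\rangle=\sum_i\sum_{j\in\mathcal N_i}\frac{\lambda_{ij}}{\gamma_i}\,s_{ij}^{\mathrm T}s_{ij}' .$$

For $u=(s,x)$ put $\|u\|^2=\|s\|^2+\|x\|^2$, which is the $P$-norm of [1]. Adjoints, projections, gradients and proximal operators on these spaces refer to these inner products. Thus $f(x)=\sum_if_i(x_i)$ has gradient $G(x)=(\gamma_i\nabla f_i(x_i))_i$, and $g(x)=\sum_ig_i(x_i)$ has $\operatorname{prox}_g(z)=(\operatorname{prox}_{\gamma_ig_i}(z_i))_i$.

Let $E_{ij}=1$ if $i<j$ and $E_{ij}=-1$ if $i>j$. Define $(Mx)_{ij}=E_{ij}x_i$, so that $(M^*s)_i=\sum_{j\in\mathcal N_i}\lambda_{ij}E_{ij}s_{ij}$. Since $\|Mx\|^2=\sum_i\big(\sum_j\lambda_{ij}\big)|x_i|^2/\gamma_i$,

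$$\|M^*\|^2=\|M\|^2=\max_i\sum_{j\in\mathcal N_i}\lambda_{ij}.\tag{4}$$

The constraints of (1) say that $Mx$ lies in the subspace $C=\{s: s_{ij}+s_{ji}=0\text{ on all edges}\}$. The orthogonal projection $Q$ onto $C^\perp=\{s:s_{ij}/\gamma_i=s_{ji}/\gamma_j\text{ on all edges}\}$ is

$$(Qs)_{ij}=\frac{\gamma_i}{\gamma_i+\gamma_j}(s_{ij}+s_{ji}).$$

### 3.1. Synchronous Algorithm 1

In this notation the map of [1, (10)–(14)] is $T(s,x)=(s^+,x^+)$, where

$$\begin{aligned}a&=x-G(x), & y&=\operatorname{prox}_g(a-M^*s),\\ s^+&=Q(s+My), & x^+&=\operatorname{prox}_g(a-M^*s^+).\end{aligned}\tag{5}$$

It is continuous. **Algorithm 1** is the iteration $u_{k+1}=Tu_k$ from an arbitrary $u_0$. It needs only communication between neighbors, because the dual update reads

$$s_{ij}^+=\frac{\gamma_i}{\gamma_i+\gamma_j}\big(s_{ij}+s_{ji}+E_{ij}(y_i-y_j)\big).\tag{6}$$

Section 5.2 compares (6) with the agent-wise formula printed in [1].

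### 3.2. Asynchronous Algorithm 2

Let $[u]_i=\big((s_{ij})_{j\in\mathcal N_i},x_i\big)$ be the block of agent $i$. Different blocks are orthogonal.

**Assumption 3.** *The activation vectors $\xi^1,\xi^2,\dots\in\{0,1\}^m$ are independent and identically distributed, with $p_i=\mathbb P(\xi_i^1=1)>0$ for every $i$.*

**Algorithm 2** is the recursion [1, (18)], started from an arbitrary deterministic $u_0$:

$$[u_{k+1}]_i=\begin{cases}[Tu_k]_i,&\xi_i^{k+1}=1,\\ [u_k]_i,&\xi_i^{k+1}=0.\end{cases}$$

An active agent therefore uses its neighbors' predictors $y_j$ evaluated at the current state.

## 4. Convergence Analysis

**Assumption 4.** *For every agent $i$, $\ 0<\gamma_i<2\beta_i$ and $\sum_{j\in\mathcal N_i}\lambda_{ij}<1$.*

By (4), the second condition says exactly that $I-MM^*$ is positive definite. This is the property used in the proof of [1, Lemma 7], where it is incorrectly deduced from $\lambda_{ij}<1$. Any parameters in $(0,1)$ satisfy it after division by $\max\{|\mathcal N_i|,|\mathcal N_j|\}$.

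**Lemma 3.** *A point $(s,x)$ is fixed by $T$ if and only if*

$$-G(x)-M^*s\in\partial g(x)\qquad\text{and}\qquad s=Q(s+Mx).\tag{7}$$

*Under Assumptions 1 and 2, a fixed point exists, and the $x$-part of every fixed point solves (1).*

**Proof.** In (5), $s^+=s$ forces $x^+=y$. So $(s,x)$ is fixed exactly when $y=x$ and $s^+=s$, which is (7).

The second condition in (7) means that $s\in C^\perp$ and that $x$ lies in the feasible subspace $N=\ker(QM)$. Since $N^\perp=M^*(C^\perp)$, a point $x$ extends to a fixed point exactly when $x\in N$ and $0\in G(x)+\partial g(x)+N^\perp$. This is the optimality condition for (1). It is sufficient, and it is necessary by the subdifferential sum rule [10, Theorem 23.8], because $N$ meets $\operatorname{ri}\operatorname{dom}g$. □

The next lemma is the core of the proof.

**Lemma 4.** *Let Assumptions 2 and 4 hold, and let $u^*=(s^*,x^*)$ be a fixed point of $T$. For every $u=(s,x)$, with the notation (5) and $d=s^+-s$,*

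$$\|Tu-u^*\|^2\le\|u-u^*\|^2-R(u),\tag{8}$$

*where*

$$R(u)=\big(\|d\|^2-\|M^*d\|^2\big)+\sum_i(2\beta_i-\gamma_i)|\nabla f_i(x_i)-\nabla f_i(x_i^*)|^2+\|a-y+G(x^*)\|^2 .$$

*Moreover, $R(u)>0$ unless $Tu=u$.*

**Proof.** First move $u^*$ to the origin. With $q=-G(x^*)-M^*s^*\in\partial g(x^*)$, replace $G$ by $G(x^*+\cdot)-G(x^*)$ and $g$ by $g(x^*+\cdot)-g(x^*)-\langle q,\cdot\rangle$. The new proximal operator is $z\mapsto\operatorname{prox}_g(z+x^*+q)-x^*$. By (7), the new scheme (5) sends $u-u^*$ to $Tu-u^*$, with predictor $y-x^*$ and the same $R$. We may therefore assume

$$u^*=0,\qquad G(0)=0,\qquad g\ge g(0)=0 .$$

Put $z=a-M^*s$ and $z^+=a-M^*s^+$. Using in turn (2) at $z^+$ with $p=0$, the descent lemma (3), and $g(y)\ge0$, we get

$$\begin{aligned}\|x^+\|^2\le2\psi(z^+)&\le2\psi(z)+2\langle y,z^+-z\rangle+\|M^*d\|^2\\ &\le 2\langle y,z^+\rangle-\|y\|^2+\|M^*d\|^2\\ &=\|a\|^2-\|a-y\|^2-2\langle My,s^+\rangle+\|M^*d\|^2.\end{aligned}\tag{9}$$

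The projection $s^+$ is orthogonal to its residual $My-d$, so

$$\|s^+\|^2=\|s\|^2-\|d\|^2+2\langle My,s^+\rangle.\tag{10}$$

By Lemma 2,

$$\|a\|^2=\|x\|^2-2\langle x,G(x)\rangle+\|G(x)\|^2\le\|x\|^2-\sum_i(2\beta_i-\gamma_i)|\nabla f_i(x_i)|^2.\tag{11}$$

Adding (9), (10) and (11) gives (8).

By (4) and Assumption 4, the three terms of $R(u)$ are nonnegative. If they all vanish, then $d=0$, $G(x)=0$ and $y=a$. Hence $s^+=s$ and $x^+=y=a=x$. □

Thus $T$ is a paracontraction in the sense of Elsner, Koltracht and Neumann [11], and their compactness argument finishes the proof.

**Theorem 1.** *Under Assumptions 1, 2 and 4, the sequence $u_k=(s_k,x_k)$ of Algorithm 1 converges to a fixed point of $T$, and $x_k$ converges to a solution of (1).*

**Proof.** Take a fixed point $u^*$. By Lemma 4, $\|u_k-u^*\|$ decreases to a limit $\ell$, so $(u_k)$ has a cluster point $\bar u$. Continuity gives $\|T\bar u-u^*\|=\ell=\|\bar u-u^*\|$, so $\bar u$ is fixed by Lemma 4. Then $\|u_k-\bar u\|$ is also nonincreasing, and it tends to zero along a subsequence. Hence $u_k\to\bar u$, and Lemma 3 applies. □

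For Algorithm 2 we use the reweighted norm of [3,12], namely $\|u\|_\pi^2=\sum_i\|[u]_i\|^2/p_i$, and the separability argument of Combettes and Pesquet [13]. Write $\mathbb E_k$ for expectation conditional on $\xi^1,\dots,\xi^k$.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 satisfies, for every fixed point $u^*$,*

$$\mathbb E_k\|u_{k+1}-u^*\|_\pi^2\le\|u_k-u^*\|_\pi^2-R(u_k).\tag{12}$$

*Almost surely, $u_k$ converges to a fixed point of $T$ and $x_k$ to a solution of (1).*

**Proof.** Block $i$ is updated with probability $p_i$, so

$$\mathbb E_k\|u_{k+1}-u^*\|_\pi^2=\|u_k-u^*\|_\pi^2-\|u_k-u^*\|^2+\|Tu_k-u^*\|^2 ,$$

and (12) follows from (8). A nonnegative supermartingale converges almost surely, so $\|u_k-u^*\|_\pi$ does. Summing (12) gives $\mathbb E\sum_kR(u_k)<\infty$, so $R(u_k)\to0$ almost surely.

Let $Z$ be a countable dense subset of the fixed-point set, and fix an outcome for which both limits hold for all $u^*\in Z$. Then $(u_k)$ has a cluster point $\bar u$. Since $R$ is continuous, $R(\bar u)=0$, and $\bar u$ is fixed. For each $u^*\in Z$ we have $\|u_k-u^*\|_\pi\to\|\bar u-u^*\|_\pi$, and therefore

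$$\limsup_k\|u_k-\bar u\|_\pi\le2\|\bar u-u^*\|_\pi .$$

By density, the right side can be made arbitrarily small. □

Inequality (12) contains [1, (37)], where $s_{k+1}$ on the right side must be read as the $s$-part of $Tu_k$.

**Remark 1.** The brevity does not come from the network structure. Let $M$ be any linear map with $\|M\|<1$, let $Q$ be any proximal operator, and suppose that $T$ has a fixed point. In the shift, also replace $Q$ by $Q(\cdot+s^*+Mx^*)-s^*$. This map is firmly nonexpansive and fixes $0$, so $\|s^+\|^2\le\langle s^+,s+My\rangle$, and (10) holds with "$\le$". Nothing else changes, so the same argument proves convergence of the general PDFP method [2, Theorem 3.1].

**Remark 2.** In Algorithm 1, $s_k\in C^\perp$ for $k\ge1$, and for such $s$ the scheme (5) is unchanged if $M$ is replaced by $QM$. So in Theorem 1 the condition on $\lambda_{ij}$ can be weakened to $\|QM\|<1$, that is,

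$$\sum_{\{i,j\}\in\mathcal E}\frac{\lambda_{ij}}{\gamma_i+\gamma_j}|x_i-x_j|^2<\sum_i\frac{|x_i|^2}{\gamma_i}\qquad\text{for all }x\ne0 .$$

## 5. Counterexamples

In both examples $n=1$, $g_i=0$ and $f_i(v)=v^2/(2\gamma_i)$. Then $\beta_i=\gamma_i$, Assumption 2 holds, and $a=0$ at every step. For a non-differentiable $g_i$, append a second coordinate and let $g_i$ be its absolute value; the two coordinates evolve independently.

### 5.1. Case Study I: The Edge Condition

Take the complete graph with $\gamma_i=1$ and $\lambda_{ij}=\lambda$. Start from $s_{12}=s_{21}=1$, with all other $s_{ij}=0$, and put $v_k=-M^*s_k$. Then $v_0\ne0$, the predictor computed from $u_k$ is $v_k$, and $x_k=v_k$ for $k\ge1$. The symmetry $s_{ij}=s_{ji}$ persists, so the entries of $v_k$ sum to zero. By (6),

$$v_{k+1,i}=v_{k,i}-\frac\lambda2\sum_j(v_{k,i}-v_{k,j})=\Big(1-\frac{\lambda m}2\Big)v_{k,i}.$$

For $m=5$ and $\lambda=9/10$, the factor is $-5/4$ and $x_k$ is unbounded, although all stated assumptions of [1] hold. So Theorem 1 of [1] is false as printed, and so is its Theorem 2 (take all $p_i=1$). Since any $\lambda>0$ fails once $m>4/\lambda$, no bound on the individual $\lambda_{ij}$ that is independent of the graph can repair them.

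### 5.2. Case Study II: The Agent-Wise Update

In the variables $w_{ij}=\lambda_{ij}s_{ij}/\gamma_i$, the dual step of the boxed algorithm in [1] is

$$w_{ij}^+=\frac{\lambda_{ij}}{2\gamma_i}E_{ij}(y_i-y_j)+\frac{w_{ij}+w_{ji}}2.\tag{13}$$

Here we have restored the sign $E_{ij}$, which is present in the derivation in [1] but missing from the box. Rule (13) agrees with (6) when $\gamma_i=\gamma_j$. Otherwise it does not, because it was derived with the unweighted projection onto $C$.

Take two agents, with $\lambda_{12}=\lambda$ and $r=\gamma_2/\gamma_1$. Then $y_1=-\gamma_1w_{12}$ and $y_2=\gamma_2w_{21}$, so (13) multiplies the vector $(w_{12},w_{21})^{\mathrm T}$ by

$$\frac12\begin{pmatrix}1-\lambda&1-\lambda r\\ 1-\lambda/r&1-\lambda\end{pmatrix},\qquad\text{whose determinant is }\ \frac{\lambda(r-1)^2}{4r}.$$

For every $\lambda\in(0,1)$ the determinant exceeds one when $r$ is large. For instance, it equals $81/80$ when $\lambda=1/2$ and $r=10$. Then $w$, and with it $x^+=(-\gamma_1w_{12}^+,\gamma_2w_{21}^+)$, is unbounded for some starting point. Assumptions 1, 2 and 4 hold here, so the iteration with (6) converges by Theorem 1.

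## 6. Conclusions

Once a fixed point is moved to the origin, the convergence of the iteration $T$ of [1] rests on three facts: the descent lemma for Moreau's potential, an orthogonality relation, and cocoercivity of the gradient. Under Assumptions 1–4 they give both the synchronous and the randomized theorem. The edge parameters have to be scaled with the graph, and the agent-wise update has to use the weighted projection (6). We do not claim that the constant one in the bound on $\sum_j\lambda_{ij}$ is optimal.
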